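# The Price of Ignoring Correlation in Stochastically Constrained Ranking and Selection

Claude

*Autonomous unpublished manuscript*

Consider selecting the best of $r$ simulated systems subject to $s$ stochastic constraints. The SCORE allocation of Pasupathy et al. [2014] uses the correlations among a system's outputs, yet in their experiments an allocation that ignores those correlations is nearly optimal. We ask how much of the optimal decay rate of the probability of false selection must be lost by *every* static allocation that knows the means and variances but not the correlations. We assume normal outputs with a covariance matrix common to all systems, and standardized gaps that lie within a fixed ratio $L\ge3$ of one another. Over all nonsingular correlation matrices, the worst-case loss factor is $\Theta(\log r)$ for one constraint, $\Theta(r^{1/3})$ for two, and $\Theta(r)$ for three or more. Explicit allocations attain these orders. We then keep the eigenvalues of the correlation matrix at least $1/\kappa$ and let $r\to\infty$, which is the regime of SCORE. For large $\kappa$, the factor is asymptotic to $(\ln\kappa)/2\pi$ for one constraint, is $\kappa^{1/4+o(1)}$ for two, and is $\Theta(\kappa)$ for four or more. For three constraints we show only that its order lies between $\kappa^{3/4}$ and $\kappa$.

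Additional Key Words and Phrases: constrained simulation optimization; ranking and selection; lower bounds

## 1. INTRODUCTION

In stochastically constrained ranking and selection, one simulation replication returns a noisy objective value together with several noisy constraint values. These outputs are usually correlated, and the best division of the simulation budget depends on their correlations. Pasupathy et al. [2014] condense this dependence into one number per system, the *score*. Their SCORE framework samples each suboptimal system in inverse proportion to its score.

Correlation is the costly ingredient of this framework. Without it, a score is a sum of squared gaps. With it, a covariance matrix must be estimated and a quadratic program solved for every system. The return on this effort is unclear. In Table II of Pasupathy et al. [2014], the allocation that presumes independence comes within 2% of the optimal average rate wherever both were computed. In §7.2 of the same paper it slightly outperforms its correlated counterpart, and the authors ask when each allocation should be used.

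It is therefore natural to try to improve SCORE by removing the correlations, perhaps with a rule more careful than presuming independence. We determine how far such an improvement can go.

### 1.1. Overview of Questions Answered

Call a static allocation *blind* if it may depend on all means and variances but not on the correlations. The *price* of a problem is the least factor by which a blind allocation can be guaranteed to approach the optimal decay rate. As in the experiments of Pasupathy et al. [2014], outputs are normal, all systems share one covariance matrix, and the gaps are bounded above and below. We ask:

Q.1 How large can the price be with $r$ systems and $s$ constraints, and which blind allocations attain it?

Q.2 How large can it be in the many-system limit, when the eigenvalues of the correlation matrix are at least $1/\kappa$?

Q.3 Is presuming independence a good way to ignore correlation?

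Table I lists the answers to Q.1 (§4) and Q.2 (§5). Seven of its eight entries are determined, one of them up to logarithmic factors.

Table I. Worst-case price of ignoring correlation under Assumptions 1 and 2.

| Constraints | $r$ systems, any nonsingular correlation | $r\to\infty$, eigenvalues $\ge1/\kappa$, $\kappa$ large |
|---|---|---|
| $s=1$ | $\Theta(\log r)$ | $(1+o(1))(\ln\kappa)/2\pi$ |
| $s=2$ | $\Theta(r^{1/3})$ | $\kappa^{1/4+o(1)}$ |
| $s=3$ | $\Theta(r)$ | $\Omega(\kappa^{3/4})$ and $O(\kappa)$ |
| $s\ge4$ | $\Theta(r)$ | $\Theta(\kappa)$ |

Equal allocation loses at most a factor $r$. So with three constraints, knowing every mean and variance improves its worst-case guarantee by only a constant, although just six correlations are unknown. With one constraint, a rule based on sorting loses only $O(\log r)$, whereas presuming independence can lose order $r$. This answers Q.3 in the negative (§6).

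### 1.2. Competitors

Hunter and Pasupathy [2013] derive the optimal allocation for independent outputs, and Lee et al. [2012] give an approximate one. Both allocations are blind. The closest work on the effect of correlation is Hunter et al. [2011], Hunter [2011], and Pasupathy et al. [2014]. Feldman and Hunter [2018] and Applegate et al. [2020] treat several objectives. These papers characterize allocations for a given covariance and compare particular rules numerically. We know of no earlier bound that applies to all blind allocations.

Other lower bounds concern adaptive procedures that do not know the means, or the means and variances [Carpentier and Locatelli 2016; Degenne 2023; Goldberger 2026; Li and Wan 2026]. They do not apply here, since both are given. Correlation-blind decisions have been studied in other models by Agrawal et al. [2012] and Abdallah and Wajc [2026].

We borrow several ideas.

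(i) Our criterion is the standardized maximin efficiency of experimental design [Dette 1997], where losses logarithmic in a parameter range also occur [Braess and Dette 2007].

(ii) The sum in Lemma 3.1(iii) follows the pattern of Carpentier and Locatelli [2016] and Degenne [2023]. Its limit in Lemma 5.1 is a Shtarkov [1987] sum.

(iii) Sampling in inverse proportion to rank comes from Audibert et al. [2010] and Abbasi-Yadkori et al. [2018].

(iv) Appendix B uses the change of variables of Minty [1962].

## 2. PROBLEM SETTING AND FORMULATION

This section defines the price and states the conditions under which we study it.

### 2.1. Problem Statement

System $i\le r$ has objective mean $h_i$ and constraint means $\boldsymbol g_i\in\mathbb R^s$. It is feasible if $\boldsymbol g_i\le\boldsymbol\gamma$. System 1 is the unique feasible system with the smallest objective. System $i$ receives a fraction $\alpha_i>0$ of the budget, and we select the system with the smallest sample objective among those whose sample means are feasible.

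Let $z(\boldsymbol\alpha,\Sigma)$ be the exponential decay rate, in the budget, of the probability of false selection when the output covariance is $\Sigma$. Let $z^*(\Sigma)=\max_{\boldsymbol\alpha}z(\boldsymbol\alpha,\Sigma)$. For fixed means and a set $\mathcal K$ of matrices, the *price* is

$$\inf_{\boldsymbol\alpha}\ \sup_{\Sigma\in\mathcal K}\ \frac{z^*(\Sigma)}{z(\boldsymbol\alpha,\Sigma)}.$$

Let $\Pi_s(r)$ be the supremum of the price over all means satisfying Assumption 2 below, when $\mathcal K$ consists of all positive definite correlation matrices. Define $\Pi_s(r,\kappa)$ in the same way for the set $\mathcal K_\kappa$ of correlation matrices with eigenvalues at least $1/\kappa$. Finally, put

$$\Pi_s^\infty(\kappa)=\limsup_{r\to\infty}\Pi_s(r,\kappa).$$

### 2.2. Notational Conventions

Coordinates are numbered $0,\dots,s$, with $0$ for the objective, and $\boldsymbol e_j$ is the $j$th unit vector. The *gap vector* of system $i\ge2$ is $\boldsymbol\delta_i=(h_i-h_1,\ \boldsymbol g_i-\boldsymbol\gamma)$. The margin of system 1 is $b=\min_j(\gamma_j-g_{1j})$.

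The symbol $\boldsymbol\lambda$ always denotes a nonzero, nonnegative vector. We write $\|\boldsymbol\lambda\|_\Sigma^2=\boldsymbol\lambda^T\Sigma\boldsymbol\lambda$ and $x_+=\max(x,0)$. Implied constants depend only on $s$ and on the constant $L$ below.

### 2.3. Assumptions

ASSUMPTION 1. *All replications are independent, and those of system $i$ have distribution $\mathcal N((h_i,\boldsymbol g_i),\Sigma)$. The matrix $\Sigma$ is the same for all systems. The variances are known and have been scaled to one.*

ASSUMPTION 2. *For a fixed $L\ge3$ and some $\epsilon>0$, all the numbers $|\delta_{ij}|$ and $\gamma_j-g_{1j}$ lie in $[\epsilon,L\epsilon]$.*

Assumption 2 corresponds to Assumptions 5 and 6 of Pasupathy et al. [2014]. Fixing $\kappa$ corresponds to their Assumption 7.

Every $\boldsymbol\delta_i$ has a positive coordinate, and any list of such vectors defines a problem. The price is unchanged when all gaps and margins are multiplied by a constant. We therefore take $\epsilon=1$ in upper bounds. In all constructions we take $\gamma_j-g_{1j}=1$ for every $j$.

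## 3. CHARACTERIZATION OF THE RATE AND THE PRICE

By Hunter [2011] (see equation (2) of Pasupathy et al. [2014]),

$$z(\boldsymbol\alpha,\Sigma)=\min\Big\{\tfrac12\alpha_1b^2,\ \min_{i\ge2}R_i(\alpha_1,\alpha_i)\Big\}.$$

Here $R_i$ is the minimum of $\frac12\alpha_1u^2+\frac12\alpha_i\boldsymbol v^T\Sigma^{-1}\boldsymbol v$ subject to $\boldsymbol\delta_i+\boldsymbol v\le u\boldsymbol e_0$. The score $\mathbb S_i$ is the same minimum with $\alpha_i=1$ and $u=0$. Taking the Lagrangian dual and optimizing along rays gives

$$2R_i=\max_{\boldsymbol\lambda}\frac{(\boldsymbol\lambda^T\boldsymbol\delta_i)_+^2}{\|\boldsymbol\lambda\|_\Sigma^2/\alpha_i+\lambda_0^2/\alpha_1},\qquad 2\mathbb S_i=\max_{\boldsymbol\lambda}\frac{(\boldsymbol\lambda^T\boldsymbol\delta_i)_+^2}{\|\boldsymbol\lambda\|_\Sigma^2}.\tag{1}$$

These formulas extend $z(\cdot,\Sigma)$ to all positive vectors. The extension is nondecreasing and homogeneous of degree one. Define

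$$f_i(\Sigma)=\frac1{2\mathbb S_i},\qquad F(\Sigma)=\sum_{i\ge2}f_i(\Sigma),\qquad C(\Sigma)=\frac1{2z^*(\Sigma)}.$$

The ratios $f_i/F$ are the SCORE proportions among the suboptimal systems.

Call a positive vector $\boldsymbol n$ *sufficient* if $z(\boldsymbol n,\Sigma)\ge\frac12$. This means that $n_1b^2\ge1$ and that every $i\ge2$ has a *certificate* $\boldsymbol\lambda$ satisfying

$$\|\boldsymbol\lambda\|_\Sigma^2/n_i+\lambda_0^2/n_1\le(\boldsymbol\lambda^T\boldsymbol\delta_i)_+^2.\tag{2}$$

Thus $C(\Sigma)$ is the least total of a sufficient vector. Since $R_i\le\alpha_i\mathbb S_i$, we have $C\ge F$.

LEMMA 3.1. *Fix the means and the set $\mathcal K$.*

*(i) If $z(\boldsymbol w,\Sigma)\ge z^*(\Sigma)/A$ for all $\Sigma\in\mathcal K$, the price is at most $A\sum_iw_i$.*

*(ii) The price is at most $r$. If $\mathcal K=\mathcal K_\kappa$, it is also at most $(s+1)\kappa$.*

*(iii) The price is at least $\sum_{i\ge2}\sup_{\Sigma\in\mathcal K}f_i(\Sigma)/C(\Sigma)$.*

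PROOF. For (i), normalize $\boldsymbol w$. Taking $\boldsymbol w=(1,\dots,1)$ gives the first bound in (ii). On $\mathcal K_\kappa$ all eigenvalues lie in $[1/\kappa,s+1]$, so (1) gives

$$z(\boldsymbol\alpha,I)/(s+1)\le z(\boldsymbol\alpha,\Sigma)\le\kappa z(\boldsymbol\alpha,I).$$

The allocation that is optimal for $I$ therefore gives the second bound.

For (iii), suppose $\boldsymbol\alpha$ loses at most a factor $A$ on $\mathcal K$. Then $\alpha_i/(2f_i)\ge z(\boldsymbol\alpha,\Sigma)\ge1/(2AC)$, so $A\alpha_i\ge\sup_\Sigma f_i/C$. Sum over $i$. □

For one constraint the score is explicit. Write the correlation as $t-1$, the larger coordinate of $\boldsymbol\delta_i$ as $D>0$, and the other coordinate as $D(p-1)$, where $p\le2$. Then

$$\frac1{f_i}=D^2\Big(1+\frac{(p-t)_+^2}{t(2-t)}\Big).\tag{3}$$

To see this, let $j$ index the larger coordinate. If $p\le t$, then $\boldsymbol\delta_i\le D\Sigma\boldsymbol e_j$, and $\boldsymbol e_j$ is optimal in (1) by the Cauchy–Schwarz inequality. If $p>t$, then $\Sigma^{-1}\boldsymbol\delta_i$ is nonnegative and hence optimal.

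For $s\ge2$ we need matrices under which one chosen system is hard to rule out and the others are easy. Fix a nonempty set $J\subseteq\{0,\dots,s\}\setminus\{1,2\}$. For $x\ge0$ and $\boldsymbol y\in\mathbb R^J$, define $\boldsymbol\delta(x,\boldsymbol y)$ by

$$\delta_1=x+1,\qquad\delta_2=x-1,\qquad\delta_j=-y_j\ \ (j\in J),\qquad\delta_j=-1\ \text{ otherwise}.$$

For every $\Sigma$, such a system has $f\le1$, and $\boldsymbol e_1$ is a certificate for it when $n_i=1$.

LEMMA 3.2. *Let $\beta\in(0,\pi/2)$. For $j\in J$, let $c_j\ge|d_j|$ satisfy $c_j^2\sin^2\beta+d_j^2\cos^2\beta=1$. There are matrices $\Sigma_t\in\mathcal K_{1/t}$, for $0<t<1$, with the following properties.*

*(i) The vector $\boldsymbol\lambda^j=\boldsymbol e_j+\frac{c_j+d_j}2\boldsymbol e_1+\frac{c_j-d_j}2\boldsymbol e_2$ satisfies*

$$(\boldsymbol\lambda^j)^T\boldsymbol\delta(x,\boldsymbol y)=c_jx+d_j-y_j,\qquad\|\boldsymbol\lambda^j\|^2_{\Sigma_t}\le t(1+c_j^2).$$

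*(ii) If $y_j=c_jx+d_j$ for all $j\in J$, a system with gap vector $\boldsymbol\delta(x,\boldsymbol y)$ has*

$$f(\Sigma_t)\ge\frac{1-t}{x^2/\sin^2\beta+1/\cos^2\beta}.$$

PROOF. In a plane, take the unit vectors $\boldsymbol u_1=(\sin\beta,\cos\beta)$, $\boldsymbol u_2=(\sin\beta,-\cos\beta)$, and $\boldsymbol u_j=-(c_j\sin\beta,d_j\cos\beta)$ for $j\in J$. Let the remaining $\boldsymbol u_j$ be orthonormal and orthogonal to the plane. Let $G$ be their Gram matrix and set $\Sigma_t=(1-t)G+tI$.

We have $\sum_k\lambda^j_k\boldsymbol u_k=0$, so $\|\boldsymbol\lambda^j\|_{\Sigma_t}^2=t\|\boldsymbol\lambda^j\|^2$. Part (i) follows by direct calculation.

For (ii), the planar vector $\boldsymbol v=(x/\sin\beta,1/\cos\beta)$ satisfies $\langle\boldsymbol u_k,\boldsymbol v\rangle\ge\delta_k$ for all $k$. Hence

$$\boldsymbol\lambda^T\boldsymbol\delta\le\|\boldsymbol v\|\,\|\boldsymbol\lambda\|_G\le\|\boldsymbol v\|\,\|\boldsymbol\lambda\|_{\Sigma_t}/\sqrt{1-t}.$$

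Now apply (1). □

Let $\varphi(x)=\frac12+2x-x^2$. A *parabolic system* $(x,\boldsymbol\xi)$ has gap vector $\boldsymbol\delta(x,\boldsymbol y)$ with $y_j=\varphi(x)+\xi_j$, where $x\in[0,\frac18]$, $|\xi_j|\le\frac18$, and $\sum_{j\in J}\xi_j=0$. Then $y_j\in[\frac38,\frac78]$. All absolute gaps lie in $[\frac38,\frac98]$, so Assumption 2 holds.

LEMMA 3.3. *For each parabolic system $(x,\boldsymbol\xi)$, the data of Lemma 3.2 can be chosen with $1\le c_j\le5$ so that this system has $f(\Sigma_t)\ge(1-t)/2$ and the following holds. For every parabolic system $(x',\boldsymbol\xi')$, the numbers*

$$V_j:=(\boldsymbol\lambda^j)^T\boldsymbol\delta(x',\boldsymbol y')=c_j(x'-x)+\varphi(x)-\varphi(x')+\xi_j-\xi_j'\tag{4}$$

*have average $(x'-x)^2$ over $j\in J$.*

PROOF. For $\beta\in(0,\pi/2]$, consider the quadratic $c^2\sin^2\beta+(y_j-cx)^2\cos^2\beta-1$ in $c$. It is negative at $0$ and nonpositive at $1$. It therefore has one positive root $c_j(\beta)$, which is continuous in $\beta$ and lies in $[1,1/\sin\beta]$.

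At $\beta=\pi/2$ the root is $1$. At $\sin\beta=\frac15$ it exceeds $2$, because $\frac4{25}+\frac{49}{64}<1$. So for some $\beta$ with $\frac15<\sin\beta<1$, the $c_j$ have average $\varphi'(x)\in[\frac74,2]$. At this $\beta$ we have $c_j\le5$ for all $j$. Some $c_j$ is at least $\frac74$, so $\sin\beta\le\frac47$.

Put $d_j=y_j-c_jx\in[-\frac14,\frac78]$. Lemma 3.2 applies, and

$$x^2/\sin^2\beta+1/\cos^2\beta\le\tfrac{25}{64}+\tfrac{49}{33}<2.$$

The average of (4) is $\varphi'(x)(x'-x)+\varphi(x)-\varphi(x')=(x'-x)^2$. □

## 4. THE PRICE FOR A FINITE NUMBER OF SYSTEMS

We can now answer Q.1.

THEOREM 4.1. *Suppose Assumptions 1 and 2 hold. Then*

*(i) $\Pi_1(r)=\Theta(\log r)$;*

*(ii) $\Pi_2(r)=\Theta(r^{1/3})$;*

*(iii) $(r-1)/4\le\Pi_s(r)\le r$ for $s\ge3$.*

We prove the lower bounds in §4.1 and the upper bounds in §4.2.

### 4.1. Problems That Defeat Every Blind Allocation

PROOF OF THE LOWER BOUNDS. Put $q=r-1$. In each part we bound the sum in Lemma 3.1(iii).

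*Proof of part (i).* Let $m=\lfloor\log_8q\rfloor\ge1$. For $k=1,\dots,m$, group $k$ consists of $N_k$ systems with gap vector $(2^{-k}-1,\ 1)$. Take $N_k=\lfloor2^{-k}q\rfloor$ for $k\ge2$, and put the remaining systems in group 1. Then $2^{-k-1}q\le N_k\le2^{1-k}q$.

Fix $k$ and take correlation $4^{-k}-1$. By (3), each system in group $k$ has $f_i\ge\frac12$. Set $n_1=2\cdot4^k$. In groups $l\ge k$, use $n_i=1$ and the certificate $\boldsymbol e_1$. In groups $l<k$, use $n_i=4^{l-k+1}$ and the certificate $(1,1)$, for which (2) reads $\frac124^{-l}+\frac124^{-k}\le4^{-l}$. Since $8^k\le q$,

$$C\le2\cdot4^k+\sum_{l\ge k}2^{1-l}q+\sum_{l<k}2^{1-l}q\,4^{l-k+1}\le14\cdot2^{-k}q.$$

Each group therefore contributes at least $1/56$, and the price is at least $m/56$.

*Proof of part (ii).* Let $J=\{0\}$, $m=\lfloor q^{1/3}\rfloor$, and $\Delta=1/(4m)$. Form $m$ groups of sizes $N_k\ge m^2$. Group $k$ has gap vector $\boldsymbol\delta(x_k,y_k)$, where

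$$x_k=5^{k-m}\Delta/4,\qquad y_k=\tfrac12+k\Delta.$$

All absolute gaps lie in $[\frac12,\frac{17}{16}]$.

Fix $k$ and apply Lemma 3.2 with

$$c=\frac{\Delta}{2x_k}\ge2,\qquad d=y_k-\frac\Delta2\in[\tfrac12,\tfrac34],\qquad\sin^2\beta=\frac{1-d^2}{c^2-d^2}.$$

Then $y_k=cx_k+d$, and

$$\frac{x_k^2}{\sin^2\beta}+\frac1{\cos^2\beta}\le\frac{(cx_k)^2}{1-d^2}+\frac{c^2}{c^2-1}\le\frac1{28}+\frac43<2.$$

So each system in group $k$ has $f_i(\Sigma_t)\ge(1-t)/2$. For $l\ne k$,

$$cx_l+d-y_l=\tfrac\Delta2(5^{l-k}-1)-(l-k)\Delta\ge\tfrac\Delta2.$$

We obtain a sufficient vector by taking $n_1=8/\Delta^2=128m^2$, $n_i=1$ in group $k$, and $n_i=8t(1+c^2)/\Delta^2$ in the other groups, where the certificate is $\boldsymbol\lambda^0$. Hence $\limsup_{t\to0}C(\Sigma_t)\le129N_k$. Each group contributes at least $1/258$, and the price is at least $m/258$.

*Proof of part (iii).* Let $J=\{3\}$, and take $q$ parabolic systems with distinct values $x_i$. Use the matrices that Lemma 3.3 assigns to system $i$. Take $n_1=n_i=1$, and $n_l=26t/(x_l-x_i)^4$ for every other $l$. The vector $\boldsymbol\lambda^3$ has no objective component and is a certificate for each such $l$. Letting $t\to0$ gives $\sup_\Sigma f_i/C\ge\frac14$. □

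The cube root comes from the noise in the best system. With two constraints, isolating one of $m$ groups requires a certificate that involves the objective. This requires $h_1$ to accuracy $1/m$, at a cost of order $m^2$, which must not exceed the cost $r/m$ of the group itself. A third constraint allows a certificate that avoids the objective.

### 4.2. Blind Allocations That Match the Bounds

Equal allocation handles $s\ge3$, by Lemma 3.1(ii). For $s=1,2$ we allocate in proportion to the following weights, with $w_1=1$ and ties broken arbitrarily.

**Rank allocation ($s=1$).** Split the suboptimal systems into two cells by the sign of $\delta_{i1}$. Sort each cell in increasing order of $\delta_{i0}/|\delta_{i1}|$. The system of rank $N$ in its cell gets $w_i=1/N$.

**Multiscale rank allocation ($s=2$).** At level $k=0,1,\dots$, two systems share a cell if they agree in the sign of $\delta_{i1}$ and in $\lfloor2^k\delta_{i0}/|\delta_{i1}|\rfloor$. Sort each cell in increasing order of $\delta_{i2}/|\delta_{i1}|$. Let $k(i)$ be the first level $k$ at which the rank of $i$ is at most $4^k$, and set $w_i=4^{-k(i)}$.

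PROOF OF THE UPPER BOUNDS. Fix $\Sigma$, with optimal allocation $\boldsymbol\alpha^*$ and rate $z^*$. Since $w_1\ge\alpha_1^*$, we have $\frac12w_1b^2\ge z^*$. By Lemma 3.1(i), it remains to bound each $R_i(1,w_i)$ from below and $\sum_iw_i$ from above.

*Proof of part (i).* Let $i$ have rank $N$. Among the first $N$ systems of its cell, some $l$ has $\alpha_l^*\le1/N$. Moreover $\boldsymbol\delta_i\ge\theta\boldsymbol\delta_l$, where $\theta=|\delta_{i1}|/|\delta_{l1}|\ge1/L$. By (1),

$$R_i(1,1/N)\ge\theta^2R_l(\alpha_1^*,\alpha_l^*)\ge z^*/L^2.$$

The price is therefore at most $L^2(3+2\ln r)$.

*Proof of part (ii).* Level $k$ has at most $6L2^k$ cells. The systems with $k(i)=k$ thus have total weight at most $\min(6L2^k,\ r4^{-k})$. Summing over $k$ gives $\sum_iw_i=O(r^{1/3})$.

We claim that $R_i(1,w_i)\ge z^*/(20L^2)$. This is clear if $k(i)=0$, since then $w_i\ge\alpha_i^*$. Otherwise put $N=4^{k(i)-1}$, so that $w_i=1/(4N)$. At level $k(i)-1$, at least $N$ systems precede $i$ in its cell. One of them, $l$, has $\alpha_l^*\le1/N$. With $\theta$ as above,

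$$\boldsymbol\delta_i\ge\theta\,(\boldsymbol\delta_l-LN^{-1/2}\boldsymbol e_0).\tag{5}$$

Suppose first that $z^*\le2L^2/N$. Choose $j$ with $\delta_{ij}\ge1$ and use $\boldsymbol e_j$ in (1). This gives $R_i(1,w_i)\ge1/(10N)\ge z^*/(20L^2)$.

Otherwise $LN^{-1/2}<\frac12\sqrt{2z^*}$. Let $\boldsymbol\lambda$ attain $R_l(\alpha_1^*,\alpha_l^*)$ in (1), and put $v=(N\|\boldsymbol\lambda\|_\Sigma^2+\lambda_0^2)^{1/2}$. Then $\boldsymbol\lambda^T\boldsymbol\delta_l\ge v\sqrt{2z^*}$ and $\lambda_0\le v$. So (5) gives $\boldsymbol\lambda^T\boldsymbol\delta_i\ge v\sqrt{2z^*}/(2L)$. Since $\|\boldsymbol\lambda\|_\Sigma^2/w_i+\lambda_0^2\le4v^2$, we get $R_i(1,w_i)\ge z^*/(16L^2)$. □

## 5. THE PRICE IN THE MANY-SYSTEM LIMIT

The matrices of §4.1 approach singularity. To answer Q.2 we now fix $\kappa$ and let $r$ grow.

### 5.1. The Envelope of the SCORE Proportions

In the limit, a blind allocation must give each system a share proportional to the largest share that SCORE could give it. Define

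$$W=\sum_{i\ge2}\ \max_{\Sigma\in\mathcal K_\kappa}\frac{f_i(\Sigma)}{F(\Sigma)}.$$

LEMMA 5.1. *Suppose Assumptions 1 and 2 hold, and fix $\kappa$. As $r\to\infty$, $C/F\to1$ uniformly over problems and over $\mathcal K_\kappa$. Moreover, $\Pi_s^\infty(\kappa)$ is the supremum of $W$ over problems of all sizes.*

PROOF. With $\epsilon=1$, (1) gives $f_{\min}\le f_i\le1$, where $f_{\min}=1/((s+1)L^2\kappa)$. Fix $\theta\in(0,1)$. If $\boldsymbol\lambda$ attains the score of system $i$, then

$$\|\boldsymbol\lambda\|_\Sigma^2=f_i(\boldsymbol\lambda^T\boldsymbol\delta_i)^2,\qquad\lambda_0^2\le\kappa\|\boldsymbol\lambda\|_\Sigma^2\le\kappa(\boldsymbol\lambda^T\boldsymbol\delta_i)^2.$$

So $\boldsymbol n$ is sufficient whenever $n_1\ge\kappa/\theta$ and $n_i\ge f_i/(1-\theta)$ for all $i\ge2$. Hence $F\le C\le F/(1-\theta)+\kappa/\theta$. Since $F\ge(r-1)f_{\min}$ and $\theta$ is arbitrary, the first assertion follows. Lemma 3.1(iii) then shows that the price is at least $(1-o(1))W$.

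For the converse, take $w_1=\theta$ and $w_i=(1-\theta)^{-1}\max_\Sigma f_i/F$. Once $\theta^2(r-1)f_{\min}\ge\kappa$, the vector $C(\Sigma)\boldsymbol w$ is sufficient for every $\Sigma\in\mathcal K_\kappa$. The price is then at most $\theta+W/(1-\theta)$.

Finally, copying every suboptimal system the same number of times leaves $W$ unchanged. Each value of $W$ therefore occurs for arbitrarily large $r$. □

By rational approximation, we may give the systems arbitrary positive real multiplicities when bounding $\sup W$ from below.

### 5.2. Dependence on the Conditioning

THEOREM 5.2. *Suppose Assumptions 1 and 2 hold. As $\kappa\to\infty$,*

*(i) $\Pi_1^\infty(\kappa)=(1+o(1))\,\dfrac{\ln\kappa}{2\pi}$;*

*(ii) $\Pi_2^\infty(\kappa)$ is $\Omega(\kappa^{1/4})$ and $O(\kappa^{1/4}\log^4\kappa)$;*

*(iii) $\Pi_3^\infty(\kappa)$ is $\Omega(\kappa^{3/4})$ and $O(\kappa)$;*

*(iv) $\Pi_s^\infty(\kappa)=\Theta(\kappa)$ for $s\ge4$.*

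PROOF. Part (i) is proved in Appendix A, and the upper bound in (ii) in Appendix B. The upper bounds in (iii) and (iv) are Lemma 3.1(ii). One construction gives the remaining lower bounds.

Let $s\ge2$, $\kappa\ge2$, $\eta=\kappa^{-1/2}$, and $J=\{0,\dots,s\}\setminus\{1,2\}$. Take all parabolic systems with $x\in\sqrt\eta\,\mathbb Z$ and $\boldsymbol\xi\in(\eta\mathbb Z)^J$. Since $\boldsymbol\xi$ has $s-2$ free coordinates, there are $\Omega(\eta^{3/2-s})$ systems.

Fix a system $i=(x,\boldsymbol\xi)$, and take its matrix from Lemma 3.3 with $t=\eta^2$. Then $f_i\ge\frac14$. For a system $l=(x',\boldsymbol\xi')$, let $V(l)$ be the largest of the numbers (4). We have $0\le V(l)\le2$, and Lemma 3.2(i) gives

$$f_l\le\min\{1,\ 26\eta^2/V(l)^2\}.$$

Suppose $V(l)\le v$, where $v\ge\eta$. The $V_j$ have average $(x'-x)^2$, so $|x'-x|\le\sqrt v$ and every $V_j$ lies in $[-(s-2)v,\ v]$. Given $x'$, equation (4) then confines each $\xi_j'$ to an interval of length $(s-1)v$. Thus only $O((v/\eta)^{s-3/2})$ systems have $V(l)\le v$.

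Summing over the scales $v=2^k\eta$,

$$F=O\Big(\sum_{k\ge0:\ 2^k\le4/\eta}2^{k(s-7/2)}\Big)=\begin{cases}O(1),&s\le3,\\O(\eta^{7/2-s}),&s\ge4.\end{cases}$$

This holds for every $i$. Hence $W=\Omega(\eta^{3/2-s})=\Omega(\kappa^{(2s-3)/4})$ for $s=2,3$, and $W=\Omega(\eta^{-2})=\Omega(\kappa)$ for $s\ge4$. Apply Lemma 5.1. □

Part (iv) includes the five-constraint setting of the experiments in Pasupathy et al. [2014]. There, no blind allocation has a better worst-case order in $\kappa$ than presuming independence.

## 6. EXAMPLES

*Example 6.1 (Presuming independence).* Let $s=1$, $\boldsymbol\delta_2=(-1,1)$, and $\boldsymbol\delta_i=(1,1)$ for $i\ge3$. Let $\boldsymbol\alpha$ be optimal for $\Sigma=I$, as in Hunter and Pasupathy [2013]. Under $I$, systems $3,\dots,r$ have score 1, so $z^*(I)\le1/(r-2)$. Also $\alpha_2/2=R_2=z^*(I)$, since any surplus at system 2 could be spread over the others.

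Now let the true correlation be $t-1$, where $t=1/\kappa$. By (3), $f_2=1$, so $z(\boldsymbol\alpha,\Sigma)\le1/(r-2)$. The vector with $n_1=n_2=1$ and $n_i=t$ for $i\ge3$ is sufficient, with certificates $\boldsymbol e_1$ and $(1,1)$. Therefore

$$\frac{z^*(\Sigma)}{z(\boldsymbol\alpha,\Sigma)}\ge\frac{r-2}{4+2(r-2)/\kappa}.$$

Presuming independence thus loses order $\min(r,\kappa)$. Theorems 4.1(i) and 5.2(i) show that a logarithmic loss is achievable with the same information.

*Example 6.2 (Nonnegative correlations).* If all correlations are nonnegative, then $\|\boldsymbol\lambda\|^2\le\|\boldsymbol\lambda\|_\Sigma^2\le(s+1)\|\boldsymbol\lambda\|^2$ for $\boldsymbol\lambda\ge0$. The proof of Lemma 3.1(ii) shows that presuming independence loses at most a factor $s+1$. The growth in Table I therefore requires negatively correlated outputs.

*Example 6.3 (Why Lemma 5.1 concerns rates).* Theorems 4.1(v) and 4.2 of Pasupathy et al. [2014] assert that the solution of their Problem $\tilde Q$ has $\alpha_i/\alpha_1\to0$ and $R_i/\alpha_i\to\mathbb S_i$. The limit is taken as the number of systems with a nonzero multiplier on the objective comparison grows. We did not use these statements, because under correlation they need a further hypothesis.

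Take $s=1$, correlation $\frac12$, $\boldsymbol\delta_2=(1,-1)$, and $\boldsymbol\delta_i=(1+2^{-i},2)$ for $i\ge3$. Their Assumptions 1–7 hold.

For $i\ge3$, drop the objective comparison from the program for $R_i$. The minimizer is then $u=0$, $\boldsymbol v=(-1,-2)$, which violates that comparison by $2^{-i}$. So every one of these multipliers is nonzero. The same $\boldsymbol v$ is feasible with $u=2^{-i}$, and every feasible $\boldsymbol v$ has $\boldsymbol v^T\Sigma^{-1}\boldsymbol v\ge4$. Hence the optimal $u$ satisfies $|u|\le2^{-i}$.

Their balance equation (8) states that the optimal values of $u^2/\boldsymbol v^T\Sigma^{-1}\boldsymbol v$ sum to one over the suboptimal systems. Systems $i\ge3$ contribute at most $\sum_{i\ge3}4^{-i-1}=1/192$. System 2 has $2R_2=(1/\alpha_1+1/\alpha_2)^{-1}$ and contributes $(\alpha_2/\alpha_1)^2$. So for every $r$ we have $\alpha_2/\alpha_1>0.99$ and $R_2/\alpha_2<0.26$, whereas $\mathbb S_2=\frac12$.

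As we recall, Feldman and Hunter [2018] exclude such borderline systems by assumption in the bi-objective case. The proof of Lemma 5.1 shows that the SCORE proportions attain the optimal *rate* asymptotically without any such assumption, provided system 1 receives a suitable share.

## 7. CONCLUDING REMARKS

Under Assumptions 1 and 2, whether correlation can be removed from SCORE depends sharply on the number of constraints. With one constraint it can be removed at logarithmic cost, although not by presuming independence. With two or more, every blind allocation suffers a polynomial loss on some problem. The near-optimality of the independent allocation in earlier experiments therefore has no worst-case counterpart.

Our results compare static allocations computed from the true means. They do not limit procedures that estimate the correlations, and they do not address finite budgets. The lower bounds remain valid when systems may have different correlation matrices, since that only enlarges $\mathcal K$. The upper bounds for $s=1,2$ use the common matrix. We have not determined the exponent of $\Pi_3^\infty(\kappa)$ within $[\frac34,1]$.

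## APPENDIX

## A. PROOF OF THEOREM 5.2(i)

### A.1. Reduction to a Cauchy Kernel

Fix $\tau\in(0,\frac18]$, let $\kappa>1/\tau$, and write the correlation as $t-1$. In (3), put $y=p_+^2/2\in[0,2]$ and $B=1+y/t$. We have

$$p_+^2-2p_+t\le(p-t)_+^2\le p_+^2,\qquad p_+\le B\sqrt{t/2}.$$

So the bracket in (3) lies between $(1-\sqrt{t/2})B$ and $B/(1-t/2)$. With $m_i=D_i^{-2}$, it follows that, uniformly for $t\in[1/\kappa,\tau]$,

$$\frac{f_i}{F}=(1+O(\sqrt\tau))\,\frac{m_i}{(t+y_i)G(t)},\qquad G(t)=\sum_l\frac{m_l}{t+y_l}.\tag{6}$$

We use the kernel $K(u)=\operatorname{sech}(u/2)$. Its integral is $2\pi$. It is positive definite, because its Fourier transform is $2\pi\operatorname{sech}(\pi\omega)$.

### A.2. The Lower Bound

Fix $h>0$ and let $y_k=\tau e^{-kh}$ for integers $0\le k\le\ln(\tau\kappa)/h$. Include the gap vector $(\sqrt{2y_k}-1,\ 1)$ with multiplicity $\sqrt{y_k}$. At $t=y_k$, group $l$ contributes

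$$\frac{\sqrt{y_l}}{y_k+y_l}=\frac{K((k-l)h)}{2\sqrt{y_k}}$$

to $G(t)$. Since $\sum_{n\in\mathbb Z}K(nh)\le1+2\pi/h$, group $k$ holds at least a fraction $h/(h+2\pi)$ of $G(y_k)$. By (6),

$$W\ge(1-O(\sqrt\tau))\frac{\ln(\tau\kappa)}{h+2\pi}.$$

Divide by $\ln\kappa$, let $\kappa\to\infty$, and then let $h,\tau\to0$.

### A.3. The Upper Bound

For $t\ge\tau$ and $\boldsymbol\lambda\ge0$ we have $\tau\|\boldsymbol\lambda\|^2\le\|\boldsymbol\lambda\|_\Sigma^2\le2\|\boldsymbol\lambda\|^2$. Thus $f_i/F\le(2/\tau)f_i(I)/F(I)$, and these matrices add at most $2/\tau$ to $W$.

For $t\le\tau$, we may replace each $y_i$ by $\max(y_i,\tau/\kappa)$ without affecting (6). Let $w_i$ be the maximum of $m_i/((t+y_i)G(t))$ over $[1/\kappa,\tau]$, attained at $t_i$, and let $W_0=\sum_iw_i$. Then

$$W\le2/\tau+(1+O(\sqrt\tau))W_0.$$

Substitute $m_l=w_l(t_l+y_l)G(t_l)$ in the definition of $G(t_i)$. This gives

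$$1=\sum_lw_l\,\frac{(t_l+y_l)G(t_l)}{(t_i+y_l)G(t_i)}.$$

Multiply by $w_i$ and sum over $i$. Applying the arithmetic–geometric mean inequality to the terms $(i,l)$ and $(l,i)$ cancels the values of $G$ and leaves

$$W_0\ge\sum_{i,l}w_iw_l\sqrt{X_{il}},\qquad X_{il}=\frac{(t_i+y_i)(t_l+y_l)}{(t_i+y_l)(t_l+y_i)}.$$

Put $a_i=\sqrt{t_iy_i}$ and $U=t_it_l+y_iy_l$. Both $U$ and $t_iy_l+t_ly_i$ are at least $2a_ia_l$. Hence

$$X_{il}\ge\frac{U+2a_ia_l}{U+a_i^2+a_l^2}\ge\frac{4a_ia_l}{(a_i+a_l)^2}=K(\ln a_i-\ln a_l)^2.$$

Write $\langle\nu,\mu\rangle=\iint K(u-v)\,d\nu(u)\,d\mu(v)$, and let $\nu$ have mass $w_i$ at $\ln a_i$. We have shown that $\langle\nu,\nu\rangle\le W_0$.

The measure $\nu$ is supported on an interval of length $1+\ln\kappa$. Extend this interval by $A$ at each end, and let $\mu$ be Lebesgue measure on the result. With $I_A=\int_{-A}^AK$,

$$\langle\nu,\mu\rangle\ge W_0I_A,\qquad\langle\mu,\mu\rangle\le2\pi(1+\ln\kappa+2A).$$

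The Cauchy–Schwarz inequality now gives $W_0\le2\pi(1+\ln\kappa+2A)/I_A^2$ for every problem. Divide by $\ln\kappa$ and let $\kappa\to\infty$, then $A\to\infty$, then $\tau\to0$. Since $I_A\to2\pi$, Lemma 5.1 completes the proof. □

## B. PROOF OF THE UPPER BOUND IN THEOREM 5.2(ii)

Let $s=2$, $\epsilon=1$, and $\eta=\kappa^{-1/2}$. Write

$$\psi_i=f_i^{-1/2}=\max_{\boldsymbol\lambda}\boldsymbol\lambda^T\boldsymbol\delta_i/\|\boldsymbol\lambda\|_\Sigma\ge1.$$

**Seven directions suffice.** Let $\boldsymbol\mu(\Sigma)$ minimize $\|\cdot\|_\Sigma$ over the unit simplex. Then $\|\boldsymbol\mu\|_\Sigma\ge\eta/\sqrt3$. First-order optimality gives $\boldsymbol\mu^T\Sigma\boldsymbol\lambda\ge0$ for all $\boldsymbol\lambda\ge0$.

Subtract from $\boldsymbol\lambda$ the largest multiple of $\boldsymbol\mu$ that leaves it nonnegative. The remainder has a zero coordinate. So $\boldsymbol\lambda$ is a nonnegative combination of $\boldsymbol\mu$, $\boldsymbol e_j+\boldsymbol e_k$, and $\boldsymbol e_j$, for some $j\ne k$. These three vectors have nonnegative pairwise $\Sigma$-inner products. The $\Sigma$-norms of the three terms therefore sum to at most $\sqrt3\|\boldsymbol\lambda\|_\Sigma$. Consequently,

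$$\psi_l\le\sqrt3\,\max\big\{\boldsymbol\lambda^T\boldsymbol\delta_l/\|\boldsymbol\lambda\|_\Sigma:\ \boldsymbol\lambda=\boldsymbol\mu(\Sigma),\ \boldsymbol e_j,\text{ or }\boldsymbol e_j+\boldsymbol e_k\big\}.\tag{7}$$

**Classes.** Put two systems in the same class if they agree in the sign of $\delta_{i0}$ and, for each pair $j\ne k$, in $\lfloor\log_2\max(\delta_{ij}+\delta_{ik},\eta)\rfloor$. There are $O(\log^3\kappa)$ classes.

Let $\boldsymbol p_i=\boldsymbol\delta_i/|\delta_{i0}|$. Let $\Sigma_i$ maximize $f_i/F$ over $\mathcal K_\kappa$, and put $\boldsymbol\mu_i=\boldsymbol\mu(\Sigma_i)$. Write $(\mu_{i1},\mu_{i2})=\sigma_i(a_i,1-a_i)$ with $\sigma_i,a_i\in[0,1]$. Say that $i$ *covers* a system $l$ of its class if

$$A(i,l):=a_i(p_{l1}-p_{i1})+(1-a_i)(p_{l2}-p_{i2})\le\eta.$$

Suppose $i$ covers $l$, and evaluate (7) at $\Sigma_i$.

- Since $p_{l0}=p_{i0}$, we have $\boldsymbol\mu_i^T\boldsymbol p_l\le\boldsymbol\mu_i^T\boldsymbol p_i+\eta$. Hence $\boldsymbol\mu_i^T\boldsymbol\delta_l\le L((\boldsymbol\mu_i^T\boldsymbol\delta_i)_++\eta)$, and the ratio for $\boldsymbol\mu_i$ is at most $L(\psi_i+\sqrt3)\le3L\psi_i$.
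- The ratio for $\boldsymbol e_j$ is at most $L$.
- The ratio for $\boldsymbol e_j+\boldsymbol e_k$ is at most $2\psi_i$, by the definition of the classes and because $\|\boldsymbol e_j+\boldsymbol e_k\|_{\Sigma_i}\ge\eta$.

Thus $f_l(\Sigma_i)\ge f_i(\Sigma_i)/(27L^2)$. Let $N_i$ be the number of systems that $i$ covers, including itself. Using also $f_{\min}\le f_l\le1$,

$$\max_\Sigma\frac{f_i}F\le\min\Big\{\frac{27L^2}{N_i},\ \frac{3L^2\kappa}{r-1}\Big\}.\tag{8}$$

**Bins.** Put $x_i=p_{i1}-p_{i2}$. Then

$$A(i,l)+A(l,i)=(a_i-a_l)(x_l-x_i)\le\tfrac14\big((a_i-x_i)-(a_l-x_l)\big)^2.$$

Split each class into $O(\eta^{-1/2})$ bins, in each of which $a_i-x_i$ varies by at most $\sqrt\eta$. Of any two systems in a bin, one covers the other. So among any $k$ systems in a bin, one covers at least $k/2$ systems. The $k$th smallest $N_i$ in the bin is therefore at least $k/2$.

By (8), each bin contributes at most

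$$\sum_{k=1}^{r-1}\min\Big\{\frac{54L^2}k,\ \frac{3L^2\kappa}{r-1}\Big\}\le3L^2+54L^2(1+\ln\kappa)$$

to $W$. There are $O(\kappa^{1/4}\log^3\kappa)$ bins in all, and Lemma 5.1 completes the proof. □
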